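\documentclass[10pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lf}{\mathcal{L}_f}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\tod}{\stackrel{D}{\rightarrow}}

\title{Identity Tests for High Dimensional Data without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The null theory of the corrected likelihood ratio test (CLRT) and the Ledoit--Wolf (LW) test needs a finite fourth moment. For heavy-tailed or sparse data, the fluctuations of linear spectral statistics diverge. We show that the whole divergent part is a function of the absolute values of the data. Once its average over random sign changes of the entries is subtracted, a smooth linear spectral statistic is bounded in $L^2$, with no moment or symmetry assumption. Whenever the row sums of the normalized data matrix converge in distribution, the centered statistic converges to an infinitely divisible law, whose L\'evy--Khintchine exponent we give as a sum over cycles. This covers stable populations of every index and sparse populations of bounded average degree. The limit is normal for all test functions if and only if the row sums are asymptotically normal. In that case we obtain versions of the CLRT and the LW test that contain no kurtosis parameter, even when the variance is infinite.
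\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be i.i.d.\ observations in $\mathbb{R}^p$. Write $\Sigma_p$ for their covariance matrix, or for their scatter matrix when second moments do not exist. We study spectral tests of
\begin{equation}\label{h0}
H_0:\ \Sigma_p=I_p
\end{equation}
in the regime $p/n\to y\in(0,\infty)$.

Two standard procedures are the CLRT of \citet{Bai09} and the test of \citet{LW}. Both rest on linear spectral statistics, that is, sums of a function $f$ over the sample eigenvalues. The central limit theorem (CLT) for such sums is due to \citet{BS04}, and to \citet{PZ08} for a general finite fourth moment. \citet{Wang13} extended the two tests to non-Gaussian data with unknown mean. Their null distributions involve the excess kurtosis $\Delta$, and they asked for an estimator of it. In an experiment with skewed two-point populations they also found that the sizes deteriorate as $\Delta$ grows, even for the test of \citet{CZZ} (CZZ test), whose limit is free of $\Delta$. Behind both points lies one question: what is the null law of a spectral statistic when nothing is assumed about the moments of the population?

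The available answers are of two kinds. The first describes the leading fluctuation, which diverges and depends on the population. For symmetric matrices with tail index $\alpha$ it has order $n^{1-\alpha/4}$ when $2<\alpha<4$ \citep{BM16}. It has order $n^{1/2}$ when $\alpha<2$ or when the average degree is bounded \citep{BGM14,ST10}. Sparse Gram matrices are treated by \citet{WPJ26}. Noise of this size hides the shifts of order one that the tests detect for Gaussian data. The second kind uses the sample correlation matrix. For regularly varying tails, \citet{LPXZ} proved that the universal CLT then holds exactly when $x^3P(|Y|>x)\to0$, and \citet{LLXZ} obtained the law of the log-determinant under this condition. For heavier tails, the single statistic with $f(x)=x^2$ is studied by \citet{CPW26} and \citet{HHS26}.

In this paper we subtract from the statistic its average over random sign changes of the individual entries. We prove that the remainder is of order one, and we find its limit whenever the sum of one row of the data has a limit. Thus each classical limit theorem for i.i.d.\ sums, whether normal, stable or Poisson, has a counterpart for spectral statistics. The normal case gives the Bai--Silverstein variance throughout the domain of attraction of the normal law. The other cases give non-Gaussian laws, lying beneath the fluctuations of order $n^{1/2}$, which to our knowledge are new.

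Several earlier ideas are used. Sign averaging of characteristic polynomials goes back to \citet{GG81}, and \citet{HSD} use entrywise sign flips to select principal components. Random centerings appear at the edge of sparse matrices in \citet{HLY}. The relation between spectral statistics and cycles is exploited by \citet{BM17}, and for non-Hermitian matrices by \citet{BCG22} and \citet{Coste}. The closest limit theorems are those of \citet{BD15} for permutation matrices and \citet{DJPP} for regular graphs. Their limits are also infinitely divisible, but the local structure in those models is deterministic, so there is no divergent part to remove. Our counting of walks is of the kind used by \citet{Zak}. The main new step is an $L^2$ bound, together with its stability under truncation, for skewed entries without moments.

Section 2 gives the model and the theorems, Section 3 applies them to particular tests and populations, and Section 4 concludes. The proofs are in the Appendix.

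\section{Main Results}
We use the model
\begin{equation}\label{data}
X_k=\Sigma_p^{1/2}Y_k+\mu,\qquad k=1,\dots,n,
\end{equation}
where the entries $Y_{ij}$ of $(Y_1,\dots,Y_n)$ are i.i.d.\ real variables whose law may depend on $n$. The location $\mu$ and a scale $d_n>0$ are given. For data of unit variance one takes $d_n=\sqrt n$. Put
\[
A=(a_{ij})=d_n^{-1}(X_1-\mu,\dots,X_n-\mu),\qquad B_n=AA'.
\]
Under $H_0$ the $a_{ij}$ are i.i.d.\ copies of a variable $a$. Let $\sigma$ be a $p\times n$ matrix of independent uniform signs, independent of the data, and let $B_n^\sigma=(\sigma\circ A)(\sigma\circ A)'$, where $\circ$ is the entrywise product. Our statistic is
\begin{equation}\label{T}
T_n(f)=\tr f(B_n)-E_\sigma \tr f(B_n^\sigma).
\end{equation}
The second term depends only on the $|a_{ij}|$.

Let $\W$ be the class of real functions $f$ on $[0,\infty)$ such that $h(t)=f(t^2)$ is smooth and $h$ and all its derivatives are integrable. Write $\|f\|_k=\sum_{j\le k}\int|h^{(j)}|$. The class contains the smooth functions of compact support and the functions $\log\frac{x+s}{x+t}$ with $s,t>0$.

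\begin{thm}\label{bound}
Assume $H_0$. Suppose that for some $K,R\ge1$ we have $p\le Kn$ and
\[
(p+n)P(|a|>R)\le\tfrac12,\qquad n\,|E[a;|a|\le R]|+n\,E[a^2;|a|\le R]\le K .
\]
Then $E\,T_n(f)^2\le C\|f\|_{k_0}^2$ for all $f\in\W$, where $k_0$ is an absolute constant and $C$ depends only on $K$ and $R$.
\end{thm}

The hypotheses only fix the scale and the location of the data. Entries beyond $R$ may be arbitrarily large. Applied to $\sigma\circ A$, the theorem also shows that replacing $E_\sigma$ by an average over $N$ independent sign matrices costs a mean square error $O(1/N)$, uniformly in $n$.

For the limit theorem our only distributional assumption is that
\begin{equation}\label{C}
a_{11}+\dots+a_{1n}\ \text{converges in distribution.}
\end{equation}
By \citet[XVII.1]{Feller} and \citet[\S19]{GK}, this is equivalent to the existence of $b\in\mathbb{R}$ and a finite measure $\Gamma$ such that
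\[
nE\frac{a}{1+a^2}\to b,\qquad \Gamma_n(dx):=\frac{nx^2}{1+x^2}P(a\in dx)\to\Gamma(dx)\ \text{ weakly.}
\]
The limit in (\ref{C}) has Gaussian variance $\Gamma\{0\}$ and L\'evy measure $\Pi(dx)=(1+x^2)x^{-2}\Gamma(dx)$ on $x\ne0$. Under (\ref{C}), Theorem \ref{bound} applies for every large $R$ and all large $n$.

Three objects are needed to describe the limit. First, for $\zeta$ in the upper half plane let
\[
H=\begin{pmatrix}0&A\\A'&0\end{pmatrix},\qquad G(\zeta)=(H-\zeta)^{-1}.
\]
The entries $G_{11}$ and $G_{p+1,p+1}$ converge in law to random analytic functions $r(\zeta)$ and $c(\zeta)$, whose laws depend only on $(y,\Gamma)$; see Lemma \ref{local}. They are the bipartite analogues of the Green functions of Poisson weighted trees in \citet{BCC11} and \citet{Jung}.

Second, the Helffer--Sj\"ostrand formula attaches to $f\in\W$ a linear functional $\Lf$ on analytic functions of $\zeta$, such that $\Lf(\log(\zeta^2-x))=f(x)$. It is defined in (\ref{Lf}), and it converts formulas for log-determinants into formulas for $\tr f$.

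Third, for $k\ge2$ and $\bm a\in\mathbb{R}^{2k}$ let $W(\bm a)$ be the adjacency matrix of the cycle of length $2k$ with edge weights $a_1,\dots,a_{2k}$. Let $g_1,\dots,g_{2k}$ be independent and distributed alternately as $r$ and $c$, and set
\[
D_\pm=\det\big(I+W(\pm a_1,a_2,\dots,a_{2k})\operatorname{diag}(g_1,\dots,g_{2k})\big),\qquad
\psi_f(\bm a)=\Lf\Big(\frac12\log\frac{D_+}{D_-}\Big).
\]
Thus $\psi_f(\bm a)$ is half the effect on $\tr f$ of changing one sign on a cycle.

\begin{thm}\label{limit}
Assume $H_0$, (\ref{C}) and $p/n\to y\in(0,\infty)$. For every $f\in\W$, $E\,T_n(f)$ converges to a number $m(f)$ that depends only on $f$ and $(y,b,\Gamma)$. Moreover $T_n(f)\tod T(f)$, where $Ee^{\ii T(f)}=\exp\{\ii m(f)+\Xi(f)\}$ and
\begin{equation}\label{LK}
\Xi(f)=\sum_{k\ge2}\frac{y^k}{2k}\int_{\mathbb{R}^{2k}}
E\big[e^{\ii\psi_f(\bm a)}-1-\ii\psi_f(\bm a)\big]\prod_{l=1}^{2k}\frac{1+a_l^2}{a_l^2}\,\Gamma(da_l).
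\end{equation}
The integrand is extended by continuity to $a_l=0$, and the series converges absolutely. If $\Gamma$ is symmetric, then with $\tau=yb^2$,
\begin{equation}\label{mean}
m(f)=\Lf\big(\log(1-\tau\,Er\,Ec)+\tau\,Er\,Ec\big).
\end{equation}
\end{thm}

Since $T_n(f)$ is linear in $f$, the theorem determines the joint limit for any finite set of test functions. In (\ref{LK}), cycles whose weights are all nonzero give the jumps. Cycles with at least one infinitesimal weight give the Gaussian part.

For the normal case, put $f_k=\frac2\pi\int_0^\pi f(1+y+2\sqrt y\cos\phi)\cos k\phi\,d\phi$. Constants are counted as normal variables.

\begin{thm}\label{normal}
Under the assumptions of Theorem \ref{limit} the following hold.

(i) $T(f)$ is normal for every $f\in\W$ if and only if the limit in (\ref{C}) is normal.

(ii) If the limit in (\ref{C}) is $\mathbb{N}(b,1)$ and $\tau=yb^2<\sqrt y$, then
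\[
T_n(f)\tod\mathbb{N}\Big(\frac12\sum_{k\ge2}\Big(\frac{\tau}{\sqrt y}\Big)^kf_k,\ \frac12\sum_{k\ge2}kf_k^2\Big).
\]
\end{thm}

The variance in (ii) is the Bai--Silverstein variance without its term $k=1$, which is the only term that involves $\Delta$. For $b=0$ the mean is zero, so no bias correction is needed. The universal CLT for correlation matrices stops at tail index $3$. Part (i) shows that the CLT for $T_n$ holds exactly as far as the CLT for sums does.

\section{Examples}
\subsection{CLRT and LW test}
Let $Y_{11}$ have mean zero and lie in the domain of attraction of the normal law, with $d_n$ chosen so that the limit in (\ref{C}) is $\mathbb{N}(0,1)$. The population may be skewed and its variance may be infinite. Let $f^L,f^W\in\W$ agree with $x-\log x-1$ and $(x-1)^2$ near the interval $[(1-\sqrt y)^2,(1+\sqrt y)^2]$, where $y<1$ for $f^L$. Then $f^L_k=2(-\sqrt y)^k/k$ for $k\ge2$, while $f^W_2=2y$ and $f^W_k=0$ for $k\ge3$. Hence
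\[
T_n(f^L)\tod\mathbb{N}\big(0,-2y-2\log(1-y)\big),\qquad T_n(f^W)\tod\mathbb{N}(0,4y^2).
\]
These are the variances of \citet{Wang13}, and $\Delta$ no longer has to be estimated or to exist. If $\mu$ is unknown, the theorems apply to the differences $X_{2k}-X_{2k-1}$, with $2y$ in place of $y$.

\subsection{Two-point and stable populations}
The experiment of \citet{Wang13} uses
\[
P\Big(Y_{11}=-\sqrt{\tfrac{1-\gamma}{\gamma}}\Big)=\gamma,\qquad P\Big(Y_{11}=\sqrt{\tfrac{\gamma}{1-\gamma}}\Big)=1-\gamma,
\]
so that $\Delta\sim1/\gamma$ as $\gamma\to0$. With known mean, the CZZ statistic is the $U$-statistic with kernel $\tr[(Y_1Y_1'-I)(Y_2Y_2'-I)]$. Its null variance is
\[
\frac{4p(p-1)+2p(\Delta+2)^2}{n(n-1)},
\]
so its nominal variance $4y^2$ is wrong as soon as $\Delta$ is of order $\sqrt n$.

For $T_n$ the transition occurs at $\Delta$ of order $n$. Take $d_n=\sqrt n$ and $\gamma\le1/2$. If $n\gamma\to\infty$, however slowly, the limits of Section 3.1 hold. If $n\gamma\to d\in(0,\infty)$, then $\Gamma$ is the mass $d/(1+d)$ at the point $-1/\sqrt d$, and (\ref{LK}) is a compensated Poisson sum with no Gaussian part.

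Now let $Y_{11}$ be attracted to a stable law of index $\alpha<2$. Condition (\ref{C}) holds with the usual $d_n$ if $\alpha<1$, if $\alpha>1$ and the mean is zero, or if the law is symmetric. The limit is (\ref{LK}), with integration against $\Pi^{\otimes 2k}$, where $\Pi(dx)=c_\pm|x|^{-1-\alpha}dx$ on $\pm x>0$. Cauchy data are included.

\subsection{Powers}
Let $Y_{11}$ be symmetric and satisfy (\ref{C}). Consider the one-factor alternative
\[
X_k=Y_k+\mu+\frac{bd_n}{n}s_k\bm e,
\]
where $\bm e\in\{\pm1\}^p$ is unknown and the $s_k$ are uniform signs, independent of each other and of the $Y_k$. For data of unit variance, this raises one population eigenvalue to $1+\tau+o(1)$. Changing the signs of whole rows or columns does not alter $T_n$. Hence $T_n$ has the same law as for the i.i.d.\ entries $Y_{ij}/d_n+b/n$, and its limit is the null limit shifted by (\ref{mean}).

In the normal case with $\tau<\sqrt y$, the shift is $\tau-\log(1+\tau)$ for $f^L$ and $\tau^2$ for $f^W$. These give the same powers as the CLRT and the LW test have for Gaussian data \citep{WCM}. For general $\Gamma$ and $\tau>0$, the function in (\ref{mean}) is strictly negative on the imaginary axis and vanishes at infinity. So the shift is positive for $f=\log\frac{x+t}{x+s}$ with $t$ large.

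\section{Conclusions}
A smooth linear spectral statistic is the sum of a function of the absolute values of the data and a term of order one. Under the sole assumption (\ref{C}), the second term has the limit (\ref{LK}). This removes the kurtosis from the CLRT and the LW test and gives the exact range in which normal critical values are valid.

Some limitations remain. An unknown location is handled only by differencing, which halves the sample. The logarithm has to be cut off near zero and infinity. For asymmetric $\Gamma$ we prove that $m(f)$ exists but give no closed form. Finally, $T_n$ is designed to detect dependence. For symmetric data its mean is zero under every diagonal $\Sigma_p$, so the marginal scales have to be checked separately.

\section{Appendix}
\subsection{Preliminary results in RMT}
The $p+n$ indices of $H$ are the vertices of a complete bipartite graph, whose edges $e$ carry the entries $a_e$. Put $\eta=\operatorname{Im}\zeta$ and $F(\zeta)=\sum_l\log(\zeta-\lambda_l(H))$, so that $\partial_\zeta F=-\tr G$. We use the standard bounds \citep[Appendix A]{BS10}
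\begin{equation}\label{ward}
\|G\|\le\eta^{-1},\qquad \sum_j|G_{ij}|^2=\eta^{-1}\operatorname{Im}G_{ii}\le\eta^{-2},
\end{equation}
and, if $H-\tilde H$ has rank $q$,
\begin{equation}\label{rank}
\|G-\tilde G\|_F^2\le\frac{4q}{\eta^2},\qquad|\tr G-\tr\tilde G|\le\frac{2q}\eta,\qquad|\tr h(H)-\tr h(\tilde H)|\le q\|f\|_1.
\end{equation}

\emph{Test functions.} Fix an even $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Define
\[
h^*(x+\ii\eta)=\frac{\chi(\eta)}{2\pi}\int e^{\ii s(x+\ii\eta)}\chi(\eta s)\hat h(s)\,ds,\qquad\Theta_f=\frac2\pi\,\bar\partial h^*.
\]
The Helffer--Sj\"ostrand formula \citep[Chapter 8]{DS} reads $h(t)=\operatorname{Re}\int_{\eta>0}\Theta_f(\zeta)(t-\zeta)^{-1}dx\,d\eta$. Since the derivative of $\chi$ vanishes near $0$, we have $\int|\Theta_f|\eta^{-k}\le C_k\|f\|_{k+1}$ for every $k$. Set
\begin{equation}\label{Lf}
\Lf(\Phi)=-\frac12\operatorname{Re}\int_{0<\eta<1}\Theta_f\,\partial_\zeta\Phi\,dx\,d\eta .
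\end{equation}
For two $p\times n$ matrices,
\[
\tr f(AA')-\tr f(\tilde A\tilde A')=\tfrac12\big(\tr h(H)-\tr h(\tilde H)\big)=\Lf(F-\tilde F).
\]
By Cauchy's estimate, an $L^2$ bound $C\eta^{-k}$ for $\Phi(\zeta)$ on $0<\eta\le2$ gives an $L^2$ bound $C'\|f\|_{k+2}$ for $\Lf(\Phi)$.

\emph{Changing a few entries.} Add $t_1,\dots,t_m$ to the entries on distinct edges $e_1,\dots,e_m$. Let $\g$ be the $2m\times2m$ block of the original resolvent at their endpoints, listed with repetition, and let $J(t)=\bigoplus_l\left(\begin{smallmatrix}0&t_l\\t_l&0\end{smallmatrix}\right)$. Then $F$ increases by $\log Q(t)$, where
\begin{equation}\label{Q}
Q(t)=Q(t;\g)=\det(I+J(t)\g),\qquad|Q(t)|^{-1}\le\big(1+2m\max_l|t_l|/\eta\big)^{2m}.
\end{equation}
The bound holds because $(I+J\g)^{-1}=I-J\g(t)$, where $\g(t)=\g(I+J\g)^{-1}$ is the block of the new resolvent.

\emph{A variance inequality.} On a product probability space, let $E_e$ integrate out coordinate $e$ and put $D_e=1-E_e$. For any square integrable $V_e$,
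\begin{align}
\Big\|\sum_eD_eV_e\Big\|_2^2&\le\sum_e\Big(\|V_e\|_2^2+\sum_{e'\ne e}\|D_{e'}V_e\|_2^2\Big)\label{H1}\\
&\le\Big(\sum_e\|V_e\|_2^2\Big)^{1/2}\Big(\sum_e\|V_e\|_2^2+3\sum\|D_{e'}V_e\|_2^2+\sum\|D_{e'}D_{e''}V_e\|_2^2\Big)^{1/2},\label{H2}
\end{align}
where the last two sums run over distinct indices. To see (\ref{H1}), note that the Hoeffding component of $\sum D_eV_e$ on a set $S$ is $\sum_{e\in S}(V_e)_S$, whose squared norm is at most $|S|\sum_{e\in S}\|(V_e)_S\|_2^2$. The right side of (\ref{H1}) equals $\sum_e\langle V_e,(1+\sum_{e'\ne e}D_{e'})V_e\rangle$, and Cauchy--Schwarz gives (\ref{H2}).

\subsection{Proofs of Theorem \ref{bound}}
We prove the theorem together with a truncation estimate. For $\tilde R\ge R$, a tilde denotes a quantity computed from the entries $a_e1\{|a_e|\le\tilde R\}$. Put
\[
\epsilon=(p+n)P(|a|>R)\le\tfrac12,\qquad\delta=(p+n)P(|a|>\tilde R).
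\]

\begin{prop}\label{trunc}
Under the assumptions of Theorem \ref{bound},
\[
E|T_n(f)-\tilde T_n(f)|^2\le C_0\,\epsilon\,\|f\|_1^2+C(\delta^{1/2}+n^{-1})\|f\|_{k_0}^2,
\]
where $C_0$ is absolute and $C$ depends only on $K$ and $R$.
\end{prop}

In this subsection $0<\eta\le2$, and $\lesssim$ hides a factor $C(K,R)\eta^{-k}$ with $k$ absolute. An edge is \emph{large} if $|a_e|>R$ and \emph{small} otherwise. The same classification is used for the truncated matrix.

\medskip\noindent\textbf{Step 1: the signs of the large entries.}
Choose a spanning forest of the graph of large edges, and let $N$ be the number of large edges outside it. Each of these determines a fundamental cycle. The union of two different fundamental cycles is either a pair of disjoint cycles or a connected graph with one more edge than vertices. There are $O(\ell^2)$ such shapes with $\ell$ edges, and the expected number of copies of each is at most $\epsilon^\ell$. Hence $EN^2\le C\sum_{\ell\ge4}\ell^2\epsilon^\ell\le C\epsilon$, with absolute constants.

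Any sign pattern on the forest can be undone by conjugating $H$ with a diagonal sign matrix. This preserves the uniform law of the signs on the small edges. Let $T_n^\circ(f)$ be defined as in (\ref{T}), but with only the small entries flipped. By (\ref{rank}), $|T_n(f)-T_n^\circ(f)|\le N\|f\|_1$, and the same holds after truncation. It remains to treat $T_n^\circ(f)=\Lf(Z)$, where $Z$ is $F$ minus its average over the signs of the small entries.

\medskip\noindent\textbf{Step 2: interpolation.}
Let the signs now be independent with mean $\rho\in[0,1]$. Let $H$ have entries $H_e=\sigma_ea_e$ on small edges and $H_e=a_e$ on large edges. Write $F_e(t)$ for the value of $F$ when $H_e$ is replaced by $t$, and put
\[
u_e=\tfrac12\big(F_e(a_e)-F_e(-a_e)\big)1\{e\text{ small}\},\qquad U=\sum_eu_e.
\]
Then $\partial_\rho E_\sigma F=E_\sigma U$, so $Z=\int_0^1E_\sigma U\,d\rho$. It therefore suffices to prove, uniformly in $\rho$,
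\begin{equation}\label{goal}
E|U|^2\lesssim1,\qquad E|U-\tilde U|^2\lesssim\delta^{1/2}+n^{-1}.
\end{equation}

Given the positions and values of the large entries, the pairs $(a_e,\sigma_e)$ on the small edges are independent. We apply (\ref{H1}) and (\ref{H2}) in this product space and then average over the large entries. On a small edge, $a_e$ and $H_e$ have conditional first and second moments $O(1/n)$. For small $e$, let $\nabla_eV$ be $V$ minus its value at $H_e=0$, and let $\nabla_eV=0$ for large $e$. Since $D_e=D_e\nabla_e$, we may replace $D_{e'}$ and $D_{e''}$ by $\nabla_{e'}$ and $\nabla_{e''}$ in upper bounds.

\medskip\noindent\textbf{Step 3: mixed differences.}
Fix distinct edges $e_1,\dots,e_m$ with $m\le3$. Set their entries to zero, call the resulting resolvent $G^0$, and apply (\ref{Q}) with $|t_l|\le2R$. Call a function of $(t,\g)$ \emph{regular} if it is a fixed polynomial divided by a product of factors $Q(\pm t_1,t_2,\dots,t_m)$. By (\ref{Q}), a regular function is $\lesssim1$, and it is Lipschitz in $\g$ on the set of resolvent blocks with constant $\lesssim1$. All partial derivatives of $\log Q$ in $t$ are regular.

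Regard the entries of the symmetric matrix $\g$ as indeterminates, and its off-diagonal entries as \emph{links} between the $2m$ endpoints. Keep a set $\Lambda$ of links, set the others to zero, and consider the multigraph formed by $\Lambda$ and $e_1,\dots,e_m$.
\begin{itemize}
\item If it is disconnected, then $Q$ factorizes, and every derivative of $\log Q$ involving all the $t_l$ vanishes.
\item If $e_1$ is a bridge, conjugation by a diagonal sign matrix shows that $Q$ is even in $t_1$.
\end{itemize}
So a derivative involving all the $t_l$ vanishes unless $\Lambda$ contains a forest with $m-1$ links. The part of $\partial_1\cdots\partial_m\log Q$ that is even in $t_1$ vanishes unless $\Lambda\cup\{e_2,\dots,e_m\}$ connects all $2m$ endpoints, which requires a forest with $m$ links.

A polynomial that vanishes on a coordinate subspace has no monomial supported there. Let $P_q$ be the sum, over forests with $q$ links, of the product of the absolute values of these links. We conclude that
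\begin{equation}\label{link}
|\partial_1^{j_1}\cdots\partial_m^{j_m}\log Q|\lesssim P_{m-1}\quad(1\le j_l\le3),\qquad
|\text{even part in $t_1$ of }\partial_1\cdots\partial_m\log Q|\lesssim P_m.
\end{equation}

The matrix $G^0$ is independent of $a_{e_1},\dots,a_{e_m}$. With probability at least $1/8$, these edges are all small and have entries at most $2\sqrt{K/n}$ in absolute value. On this event $\|G^0-G\|\lesssim n^{-1/2}$. So, up to a constant, we may replace each squared link in $EP_q^2$ by $|G_{ij}|^2+1/n$. A forest with $q$ links has $2m-q$ components. Summing over its leaves one at a time with (\ref{ward}) gives
\begin{equation}\label{forest}
\sum_{e_1,\dots,e_m}EP_q^2\lesssim n^{2m-q}.
\end{equation}
Now $\nabla_{e_2}\cdots\nabla_{e_m}u_{e_1}$ is the integral of the even part in (\ref{link}) over a box with sides $|a_{e_l}|$, and it vanishes unless all $m$ edges are small. Hence
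\begin{equation}\label{diff}
\sum_{e_1,\dots,e_m}E|\nabla_{e_2}\cdots\nabla_{e_m}u_{e_1}|^2\lesssim n^{-m}n^{m}=1,\qquad m=1,2,3.
\end{equation}
All of this also holds for the truncated matrix.

\medskip\noindent\textbf{Step 4: the centered part of $U$.}
For $e=\{i,j\}$, with $i$ a row and $j$ a column, let $g_e$ be the $2\times2$ block of $G$ and let $w_e=G_{ij}$. Let $g_e^0$ and $w_e^0$ be the same quantities when $H_e=0$. By (\ref{rank}), $E\|G-\tilde G\|_F^2\lesssim n\delta$. We have $g_e^0=g_e(I-J(H_e)g_e)^{-1}$. Therefore, on the event used in Step 3,
\[
|w_e^0|\lesssim|w_e|+n^{-1/2},\qquad|g_e^0-\tilde g_e^0|\lesssim|g_e-\tilde g_e|,\qquad
|w_e^0-\tilde w_e^0|\lesssim|w_e-\tilde w_e|+n^{-1/2}|g_e-\tilde g_e|.
\]
The left sides are independent of that event, so (\ref{ward}) gives
\begin{equation}\label{lip}
\sum_eE\Big[|w_e^0-\tilde w_e^0|^2+\big(|w_e^0|^2+\tfrac1n\big)|g_e^0-\tilde g_e^0|^2\Big]\lesssim E\|G-\tilde G\|_F^2\lesssim n\delta.
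\end{equation}
By Step 3 with $m=1$, $u_e$ is the integral over $[0,a_e]$ of $w_e^0$ times a regular function. Thus (\ref{lip}) yields $\sum_eE|u_e-\tilde u_e|^2\lesssim\delta$. From (\ref{H1}), (\ref{H2}) and (\ref{diff}),
\[
E\Big|\sum_eD_eu_e\Big|^2\lesssim1,\qquad E\Big|\sum_eD_e(u_e-\tilde u_e)\Big|^2\lesssim\delta^{1/2}.
\]

\medskip\noindent\textbf{Step 5: the conditional means.}
For a resolvent block $g=\left(\begin{smallmatrix}x&w\\w&z\end{smallmatrix}\right)$ we have $Q(t;g)=(1+tw)^2-t^2xz$. Put
\[
M(g)=E\Big[\tfrac12\big(\log Q(a;g)-\log Q(-a;g)\big)\,\Big|\,|a|\le R\Big],\qquad v_e=\big(M(g_e)-M(g_e^0)\big)1\{e\text{ small}\}.
\]
Taylor's formula in $a$ shows that $nM$ is bounded and Lipschitz, with constants $\lesssim1$. Since $E_eu_e=M(g_e^0)$ on small edges,
\begin{equation}\label{four}
\sum_eE_eu_e=-\sum_eD_ev_e-\sum_eE_ev_e-\sum_{e\text{ large}}M(g_e)+\sum_{\text{all }e}M(g_e).
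\end{equation}
We check (\ref{goal}) for the first three sums here, and for the last in Step 6.

The quantity $M(g_e)$ is the average of $\frac12(F_e(H_e+a)-F_e(H_e-a))$. Taylor's formula and (\ref{link}) give $|v_e|\lesssim|a_e|/n$ and $|\nabla_{e'}v_e|\lesssim|a_e||a_{e'}|P_1/n$ on small edges. By (\ref{H1}) and (\ref{forest}), $E|\sum D_ev_e|^2\lesssim n^{-1}+n^{-4}n^3\lesssim n^{-1}$. The same holds for $\tilde v_e$.

A second use of Taylor's formula, now in $H_e$, shows that on small edges $n^2E_ev_e$ is a bounded Lipschitz function of $g_e^0$. So the second sum is $\lesssim1$. By (\ref{lip}), truncation changes it by $\lesssim\delta$ in mean square.

Let $\ell_i$ be the number of large edges at vertex $i$. These binomial variables have bounded moments of each order. The third sum is $\lesssim n^{-1}\sum\ell_i$, and truncation changes it by $\lesssim n^{-1}(\sum\ell_i^2)^{1/2}\|G-\tilde G\|_F$. Since $\|G-\tilde G\|_F^2\lesssim n$ always, Cauchy--Schwarz bounds the mean square of this change by $\lesssim\delta^{1/2}$.

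\medskip\noindent\textbf{Step 6: the effect of skewness.}
Taking absolute values in the last sum of (\ref{four}) would only give $\sqrt n$. Instead we write it as a combination of bilinear forms in $G$.

By (\ref{ward}), diagonal entries $x,z$ of a resolvent satisfy
\[
|1-t^2xz|\ge|x|\operatorname{Im}(-1/x+t^2z)\ge\eta|x|(1+t^2|z|^2)\ge2\eta|t||xz|.
\]
Distinguishing whether $t^2|xz|\le1/2$ or not, we get $|1-t^2xz|\ge\min(1/2,\eta/R)$ for $|t|\le R$. We may therefore allow $1-t^2xz$ in the denominators of regular functions. Separating the term linear in $w$ gives
\[
nM(g)=wM_0(x,z)+w^2M_1(g),\qquad M_0(x,z)=nE\Big[\frac{2a}{1-a^2xz}\,\Big|\,|a|\le R\Big],
\]
where $M_1$ is bounded and Lipschitz with constants $\lesssim1$. By (\ref{ward}), $|n^{-1}\sum w_e^2M_1(g_e)|\lesssim1$, and truncation changes this sum by $\lesssim n^{-1/2}\|G-\tilde G\|_F$.

Cut off $1/(1-a^2xz)$ smoothly where the denominator is below the bound just obtained, and cut off $(x,z)$ outside $|x|,|z|\le1/\eta$. This extends $M_0$ to a smooth periodic function on $\mathbb{R}^4$ whose derivatives up to order $6$ are $\lesssim1$. Its Fourier series has the form
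\[
M_0(x,z)=\sum_l\beta_l\,\xi_l(x)\nu_l(z),\qquad\sum_l|\beta_l|(1+L_l)\lesssim1,
\]
where $\xi_l$ and $\nu_l$ have modulus one and are $L_l$-Lipschitz. For each $l$ let $\bm\xi=(\xi_l(G_{ii}))$, supported on the rows, and $\bm\nu=(\nu_l(G_{jj}))$, supported on the columns. Then
\[
\frac1n\sum_{e=\{i,j\}}w_eM_0(G_{ii},G_{jj})=\sum_l\beta_l\,\frac{\bm\xi'G\bm\nu}{n},
\]
which is $\lesssim1$ because $\|G\|\le1/\eta$. This proves the first half of (\ref{goal}).

For the second half, let $S$ be the vertex set of those components of the graph of large edges that contain an entry with $|a_e|>\tilde R$. Counting paths of large edges gives $E|S|\le(p+n)\delta\sum_{j\ge0}\epsilon^j\le2(p+n)\delta$. The matrices $H$ and $\tilde H$ agree outside $S\times S$, and all edges from $S$ to $S^c$ are small. Let $G^S$ be the resolvent of their common minor on $S^c$, extended by zero. Build $\bm\xi^S$ and $\bm\nu^S$ from $G^S$, and set them to zero on $S$.

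The difference $G-G^S$ has rank at most $|S|$, so
\[
\|\bm\xi-\bm\xi^S\|^2+\|\bm\nu-\bm\nu^S\|^2\lesssim(1+L_l)^2|S|.
\]
Also $(G-G^S)\bm\nu^S=-GH_{S,S^c}G^S\bm\nu^S$. Given the large entries, the block $H_{S,S^c}$ is independent of $G^S\bm\nu^S$, and its entries are independent with means and variances $O(1/n)$. Since $\|G^S\bm\nu^S\|^2\lesssim n$, we get $E\|(G-G^S)\bm\nu^S\|^2\lesssim E|S|$. Consequently
\[
n^{-2}E\big|\bm\xi'G\bm\nu-(\bm\xi^S)'G^S\bm\nu^S\big|^2\lesssim(1+L_l)^2\delta.
\]
The same estimate holds for $\tilde G$, with the same $G^S$. Summing over $l$ proves (\ref{goal}), and with it Theorem \ref{bound} and Proposition \ref{trunc}.

\subsection{Proofs of Theorem \ref{limit}}
We truncate only at levels with $\Gamma\{\pm\tilde R\}=0$. The truncated array again satisfies (\ref{C}), with a pair determined by $(b,\Gamma,\tilde R)$.

We first record a counting bound for \emph{bounded} arrays satisfying (\ref{C}). For such an array, $nEa^q$ converges and $|Ea^q|\le C^q/n$ for all $q\ge1$. Consider $j$ closed walks of lengths $m_1,\dots,m_j$, with total length $m$. Their \emph{shape} records which of the visited vertices coincide and on which side each walk starts. There are at most $2^j\mathrm{Bell}(m)$ shapes. If the union of the walks has $\mathsf V$ freely chosen vertices and $\mathsf E$ edges, the shape contributes at most $C_jC^mn^{\mathsf V-\mathsf E}$ to a joint moment or cumulant of the products of entries along the walks. For every $L$,
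\begin{equation}\label{bell}
\sum_{m_1,\dots,m_j}\frac{L^m\,\mathrm{Bell}(m)}{m_1!\cdots m_j!}=\exp(e^{jL}-1)<\infty.
\end{equation}
So for power series with coefficients $O(L^m/m!)$ we may pass to the limit shape by shape, provided that $\mathsf V\le\mathsf E$ for all shapes. The shapes with $\mathsf V<\mathsf E$ then contribute $O(1/n)$ in total.

\begin{lem}\label{local}
Assume (\ref{C}) and fix finitely many rows and columns. The corresponding block of $G$ converges in law, locally uniformly in $\zeta$, to a diagonal matrix with independent, nowhere vanishing entries. Their laws depend only on $(y,\Gamma)$ and on whether the vertex is a row or a column. The block computed from $\sigma\circ A$ differs from it by $o_P(1)$.
\end{lem}

\noindent\emph{Proof.} Tightness follows from $\|G\|\le1/\eta$. By (\ref{ward}) and exchangeability, the off-diagonal entries have second moment $O(1/n)$.

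Suppose first that the array is bounded. Expand a mixed moment of diagonal entries of $e^{\ii sH}$, for various real $s$ and for both $A$ and $\sigma\circ A$. Every component of the union of the walks contains a prescribed starting vertex. Hence $\mathsf V\le\mathsf E$, with equality only for a forest with one starting vertex in each tree. A closed walk on a tree crosses each edge an even number of times. So the limiting moment factorizes over the starting vertices, is unaffected by $\sigma$, and involves only the even moments of $a$, whose limits are determined by $\Gamma$. The formula $G=\ii\int_0^\infty e^{\ii s\zeta}e^{-\ii sH}ds$ transfers these facts to the bounded variables $G_{ii}(\zeta)$.

In general, (\ref{rank}) and exchangeability give $E|G_{ii}-\tilde G_{ii}|^2\le C\eta^{-2}\delta$, and we let $\tilde R\to\infty$. Finally, Schur's formula gives $|1/G_{ii}|\le|\zeta|+\eta^{-1}\sum_jH_{ij}^2$. This sum is tight, so the limits do not vanish. \hfill$\square$

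\medskip
For a cycle $\omega$ of the complete bipartite graph, define the Fourier--Walsh coefficient
\[
\psi^\omega=E_\sigma\Big[\tr f(B_n^\sigma)\prod_{e\in\omega}\sigma_e\Big].
\]
By (\ref{rank}), $|\psi^\omega|\le\|f\|_1$.

\begin{lem}\label{cycle}
Assume (\ref{C}), and let $\varphi$ be a function such that $\varphi(x)/x^2$ is continuous on $\mathbb{R}$ and $\varphi(0)=0$. For each $k\ge2$,
\[
\sum_{|\omega|=2k}E\varphi(\psi^\omega)\to\frac{y^k}{2k}\int E\varphi(\psi_f(\bm a))\prod_l\frac{1+a_l^2}{a_l^2}\,\Gamma(da_l).
\]
\end{lem}

\noindent\emph{Proof.} Fix $\omega$ and condition on its weights $\bm a$. Let $\g^\sigma$ be the block at the vertices of $\omega$ of the resolvent for $\sigma\circ A$, with the entries on $\omega$ set to zero. It is independent of $\bm a$. Let $\Psi(\bm a,\g)$ be the part of $\log\det(I+W(\bm a)\g)$ that is odd in every $a_l$. Then $\psi^\omega=E_\sigma\Lf(\Psi(\bm a,\g^\sigma))$.

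Differentiate $\tr G$ once in each variable with $|a_l|\le1$, or use (\ref{rank}) if there is no such variable. This gives, for $\eta\le1$,
\[
|\partial_\zeta\Psi|\le C_k\,\eta^{-2k-1}\prod_l\min(1,|a_l|).
\]
Moreover, $\Psi/\prod a_l$ is an average of $\partial_1\cdots\partial_{2k}\log\det$ over the box $\prod[-|a_l|,|a_l|]$. By (\ref{Q}) it is jointly continuous in $\bm a$ and $\g$, on the closure of the set of resolvent blocks.

Since $a\to0$ in probability, setting finitely many entries to zero does not affect Lemma \ref{local}. That lemma also shows that the average over $\sigma$ may be dropped in the limit. For diagonal $\g$ the determinant is a function of the $a_l^2$ minus $2\prod a_lg_l$, so that $\Psi=\frac12\log(D_+/D_-)$. It follows that
\[
E[\varphi(\psi^\omega)\mid\bm a]\prod_l\frac{1+a_l^2}{a_l^2}
\]
is bounded and converges, locally uniformly in $\bm a$, to the continuous integrand in the statement. Its integral against $\Gamma_n^{\otimes2k}$ is $n^{2k}E\varphi(\psi^\omega)$, and the number of cycles is asymptotic to $n^{2k}y^k/(2k)$. \hfill$\square$

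\begin{lem}\label{band}
Suppose that the array is bounded and satisfies (\ref{C}), and that $\hat h$ has compact support. Then $ET_n(f)$ converges to a limit determined by $f$ and $(y,b,\Gamma)$, we have $Ee^{\ii(T_n(f)-ET_n(f))}\to e^{\Xi(f)}$, and
\begin{equation}\label{tail}
\lim_{L\to\infty}\limsup_n\sum_{|\omega|>L}E|\psi^\omega|^2=0.
\end{equation}
\end{lem}

\noindent\emph{Proof.} Here $h(t)=\sum h_mt^m$ with $|h_m|\le C^{m+1}/m!$. For a closed walk $\pi$, let $a_\pi$ be the product of the entries along it, and let $\mathrm{odd}(\pi)$ be the set of edges that it crosses an odd number of times. Then
\[
T_n(f)=\frac12\sum_{\mathrm{odd}(\pi)\ne\emptyset}h_{|\pi|}a_\pi,\qquad\psi^\omega=\frac12\sum_{\mathrm{odd}(\pi)=\omega}h_{|\pi|}a_\pi.
\]
Every vertex has even degree in $\mathrm{odd}(\pi)$, so this set contains a cycle whenever it is nonempty.

In the $j$th cumulant of $T_n(f)$, only walks with a connected union contribute. The union contains a cycle, so $\mathsf V\le\mathsf E$. If $\mathsf V=\mathsf E$, it contains exactly one cycle $\omega$, and all $j$ walks have $\mathrm{odd}(\pi)=\omega$. In the moment--cumulant formula, a partition with more than one block then carries an extra factor $n^{-|\omega|}$, because every block uses every edge of $\omega$. The same shapes with $\mathsf V=\mathsf E$ are the leading ones in $\sum_\omega E(\psi^\omega)^j$. By (\ref{bell}),
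\[
\kappa_j(T_n(f))=\sum_\omega E(\psi^\omega)^j+O(1/n).
\]
Cycles longer than $L$ require walks longer than $L$. So (\ref{bell}) also gives (\ref{tail}), and with $j=1$ it gives the convergence of the mean.

By Lemma \ref{cycle}, (\ref{tail}) and the boundedness of $\psi^\omega$, each cumulant of order $j\ge2$ converges to that of the law with characteristic function $t\mapsto e^{\Xi(tf)}$. The L\'evy measure of this law has bounded support, so the law is determined by its moments. \hfill$\square$

\medskip\noindent\emph{The general case.}
Fix $f\in\W$ and $\varepsilon\in(0,1)$. Convolving $h$ with an even approximate identity whose Fourier transform is smooth and compactly supported, we obtain $f^*$ as in Lemma \ref{band} with $\|f-f^*\|_{k_0}$ as small as we like. Apply Theorem \ref{bound} to $f-f^*$. Then apply Proposition \ref{trunc} to $f^*$, choosing first $R$ and then $\tilde R$ large. This gives
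\begin{equation}\label{approx}
\limsup_n\|T_n(f)-\tilde T_n(f^*)\|_2\le\varepsilon,
\end{equation}
both for $A$ and for $\sigma\circ A$.

Let $\tilde\psi^\omega$ be the coefficients for $f^*$ and the truncated array. Bessel's inequality in $\sigma$ turns Theorem \ref{bound} and (\ref{approx}), applied to $\sigma\circ A$, into
\[
\sum_\omega E|\psi^\omega|^2\le C,\qquad\limsup_n\sum_\omega E|\psi^\omega-\tilde\psi^\omega|^2\le\varepsilon^2.
\]
Since $\varepsilon$ is arbitrary, (\ref{tail}) holds for $f$ and $A$ as well.

Take $\varphi(x)=e^{\ii x}-1-\ii x$. By Lemma \ref{cycle} and (\ref{tail}), the series (\ref{LK}) converges absolutely and $\sum_\omega E\varphi(\psi^\omega)\to\Xi(f)$. From $|\varphi(x)-\varphi(\tilde x)|\le(|x|+|\tilde x|)|x-\tilde x|$ we get $|\Xi(f)-\tilde\Xi(f^*)|\le C\varepsilon$. Now combine (\ref{approx}) with Lemma \ref{band} and let $\varepsilon\to0$. This shows that $ET_n(f)$ converges to a limit determined by $f$ and $(y,b,\Gamma)$, and that $Ee^{\ii T_n(f)}\to e^{\ii m(f)+\Xi(f)}$. Replacing $f$ by $tf$ gives convergence in distribution.

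\medskip\noindent\emph{The mean for symmetric $\Gamma$.}
We may compute $m(f)$ from any array with the pair $(b,\Gamma)$. Take $a=a^0+b/n$, where $a^0$ is symmetric with the pair $(0,\Gamma)$. In this paragraph $G$ is the resolvent for the entries $a^0$.

Let $\bm\xi$ and $\bm\nu$ be the unit vectors that are constant on the rows and on the columns. Adding $b/n$ to all entries increases $F$ by the logarithm of
\[
\big(1+b\sqrt{p/n}\;\bm\xi'G\bm\nu\big)^2-\frac{b^2p}{n}\,(\bm\xi'G\bm\xi)(\bm\nu'G\bm\nu).
\]
The law of $G$ is invariant under conjugation by diagonal sign matrices. So the off-diagonal parts of these three forms have second moment $O(1/n)$. By Lemma \ref{local}, the expression tends in probability to $1-\tau\,Er\,Ec$. This limit is nonzero, because $Er$ and $Ec$ lie in the upper half plane. By (\ref{rank}), dominated convergence applies in (\ref{Lf}).

The flipped entries have the law of $a^0+\sigma b/n$, where $\sigma$ is an independent sign. Add the terms $\sigma_eb/n$ one at a time. We have $\partial_e^2F=-2(G_{ii}G_{jj}+G_{ij}^2)$, and each partial sum of these perturbations has expected operator norm $O(n^{-1/2})$. Each step therefore changes $EF$ by $-b^2n^{-2}(Er\,Ec+o(1))$. The total tends to $-\tau\,Er\,Ec$ and is bounded by $C\eta^{-2}$. Subtracting it from the previous limit gives (\ref{mean}). Theorem \ref{limit} is proved.

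\subsection{Proofs of Theorem \ref{normal}}
(i) If $\Gamma$ is concentrated at $0$, then $\Xi(tf)$ is quadratic in $t$ and $T(f)$ is normal.

Otherwise $\Pi\ne0$. For $f=\log\frac{x+s}{x+t}$, the identity $\Lf(\Phi)=\Phi(\ii\sqrt s)-\Phi(\ii\sqrt t)$ holds for differences $\Phi=F-\tilde F$. It passes to the limit $\Phi=\frac12\log(D_+/D_-)$ by the bounds in Lemma \ref{cycle}. Suppose that all $a_l\ne0$. Then $D_+-D_-=-4\prod a_lg_l\ne0$, while $D_\pm\to1$ as $\eta\to\infty$. So $\Phi$ is not constant on the imaginary axis. Hence, for some rational $s$ and $t$, $\psi_f(\bm a)\ne0$ on a set of positive measure under $\Pi^{\otimes4}\otimes P$. For this $f$ the L\'evy measure in (\ref{LK}) is nonzero, and $T(f)$ is not normal.

(ii) Here $\Gamma$ is the unit mass at $0$, so $r$ and $c$ can be computed from Gaussian entries. By the Mar\v{c}enko--Pastur theorem and Schur's formula, they are deterministic and satisfy
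\[
r=-\frac1{\zeta+c},\qquad c=-\frac1{\zeta+yr}.
\]
Put $\theta=-\sqrt y\,rc$. Taking imaginary parts shows that $|\theta|<1$. Multiplying the identities $\zeta r=-1-rc$ and $\zeta c=-1-yrc$ gives $1+y-\zeta^2=\sqrt y(\theta+1/\theta)$. Hence, for $x=1+y+2\sqrt y\cos\phi$,
\[
x-\zeta^2=\frac{\sqrt y}{\theta}(1+\theta e^{\ii\phi})(1+\theta e^{-\ii\phi}).
\]
The $k$th cosine coefficient of $\log(\zeta^2-x)$ is therefore $-2y^{k/2}(rc)^k/k$. Applying $\Lf$, we find
\[
\lim_{\bm a\to0}\frac{\psi_f(\bm a)}{a_1\cdots a_{2k}}=\Lf\big(-2(rc)^k\big)=k\,y^{-k/2}f_k.
\]
Substituting this into (\ref{LK}) gives $\Xi(f)=-\frac14\sum_{k\ge2}kf_k^2$. For $\tau<\sqrt y$, the function in (\ref{mean}) is the uniformly convergent series $-\sum_{k\ge2}(\tau rc)^k/k$. So $m(f)=\frac12\sum_{k\ge2}(\tau/\sqrt y)^kf_k$, which finishes the proof of Theorem \ref{normal}.

\end{document}
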